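# Three Merges Suffice: Ceilings on the Full Excess Loss of Composed Fine-Tuned Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Moayedikia (2026) proved that fine-tuning $K$ tasks under a curvature-guided penalty of strength $\mu$ bounds the curvature part of the merging loss by $O(cK^2\Delta/\mu)$. Here $c$ compares the task curvatures with the penalty, and $\Delta$ is the largest single-task loss descent. That analysis leaves a first-order term of size $K\Delta$ and a cubic remainder. We remove both and reduce $K^2$ to $K$.

Every such collection, convex or not, can be served by three merged models with total excess loss $O(cK\Delta/\mu)$ on every task. Three is the least possible. The number of tasks that can always be served within half the largest descent is $1$ for one model, $\Theta(\sqrt{1+\mu/c})$ for two, and $\Theta(M(1+\mu/c))$ for $M\ge3$. The upper bounds on the loss use Ball's complex plank theorem and come with a polynomial-time algorithm. The lower bounds apply to joint training as well.

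One model attains the linear ceiling if no two task vectors conflict. For independently drawn tasks, the plain sum of the task vectors attains it in expectation, with $c$ replaced by a mean-curvature constant that can be smaller by a factor proportional to the dimension. On symmetric quadratic task distributions the curvature-guided penalty is exactly optimal among sibling-blind additive rules, and it can beat every isotropic penalty by an unbounded factor.

## 1 Introduction

Let $K$ experts $\theta_k=\theta_0+\tau_k$ be fine-tuned separately from a base model $\theta_0\in\mathbb R^d$. Task arithmetic [2] replaces them by a merge $\theta_0+\sum_j\lambda_j\tau_j$. Its cost on task $k$ is the excess of its loss over that of the expert $\theta_k$.

Moayedikia [1] bounds this cost when each expert is trained with the penalty $\frac\mu2\|\theta-\theta_0\|_S^2$ and all task Hessians are at most $cS$. Write $\Delta_j$ for the loss descent on task $j$ and $d_k$ for the displacement of the merge from $\theta_k$, and put
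$$B_k=|\lambda_k-1|\sqrt{\Delta_k}+\sum_{j\ne k}\lambda_j\sqrt{\Delta_j}.$$
The merge-time ceiling [1, Theorem 5.3] bounds the curvature term of the excess loss by $cB_k^2/\mu$. At stationary experts, the resulting bound on the whole excess loss [1, Proposition 5.4] is
$$2\sqrt{\Delta_k}\,B_k+\frac c\mu B_k^2+\frac\rho6\|d_k\|^3,\tag{1}$$
where $\rho$ is a Lipschitz constant of the Hessian.

Suppose that $K\ge2$ and all descents equal $\Delta$. For any weights, the first term of (1) is at least $2\Delta$ on some task, while the base model has excess loss exactly $\Delta$. So (1) cannot certify that a merge improves on $\theta_0$ for all tasks. The first-order term and the worst-case treatment of alignment, which produces $K^2$, are both listed as limitations in [1]. That paper also leaves open whether curvature guidance has any advantage over an isotropic penalty.

We ask when the whole excess loss has a ceiling proportional to $K/\mu$, and which training rule does best. Theorem 3.1 gives such a ceiling for arbitrary collections, and Theorem 4.2 shows that the number of tasks it accommodates has the optimal order. Theorem 5.1 gives the ceiling for a single unit-weight merge of independent tasks. Theorem 5.2 and Proposition 5.3 address the choice of penalty. The table compares the bounds for stationary experts with equal descents.

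| Result | Models | Tasks | Bound on the excess loss |
|---|---|---|---|
| [1], unit weights | 1 | arbitrary | $2(K-1)\Delta+\frac c\mu(K-1)^2\Delta+{}$cubic term |
| Theorem 3.1 | 1 | no conflicting pair | $\frac c\mu(K-1)\Delta$ |
| Theorem 3.1 | 2 | arbitrary | $\frac c\mu K^2\Delta$ |
| Theorem 3.1 | 3 | arbitrary | $\frac{2c}\mu K\Delta$ |
| Theorem 3.1 | $4m$ | arbitrary | $\frac c\mu K\Delta/m$ |
| Theorem 5.1, unit weights | 1 | i.i.d., in expectation | $\frac{\bar c}\mu(K-1)\Delta$, with $\bar c\le c$ |

The geometric tools are due to Bang [3] and Ball [4]. Our contribution is to reduce composability to a problem of piercing half-spaces, solve that problem with three points, and prove the matching lower bounds and the results for independent tasks.

Section 2 gives the setting. Section 3 treats arbitrary collections, Section 4 the lower bounds, and Section 5 independent tasks. Section 6 discusses related work. The proofs are in the appendix.

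**Notation.** We write $\|x\|_A^2=x^\top Ax$, $\preceq$ for the Loewner order, $A^\dagger$ for the pseudoinverse, and $[K]=\{1,\dots,K\}$. The symbol $\asymp$ denotes equality up to universal constant factors.

## 2 Setting and Assumptions

Each loss $\mathcal L_k:\mathbb R^d\to\mathbb R$ is twice continuously differentiable and bounded below, and is normalized to have infimum zero. Convexity is not assumed. For $S\succeq0$ and $\mu>0$, the training objective is
$$J_k(\theta)=\mathcal L_k(\theta)+\frac\mu2\|\theta-\theta_0\|_S^2 .$$
The descent, the excess loss and the interference functional of task $k$ are
$$\Delta_k=\mathcal L_k(\theta_0)-\mathcal L_k(\theta_k),\qquad
\mathcal E_k(\theta)=\mathcal L_k(\theta)-\mathcal L_k(\theta_k),\qquad
\Omega_k(\theta)=\|\theta-\theta_k\|^2_{\nabla^2\mathcal L_k(\theta_k)} .$$
An expert is *stationary* if $\nabla J_k(\theta_k)=0$.

**Assumption 1 (Training does not increase the objective).** For every $k$, $J_k(\theta_k)\le J_k(\theta_0)$.

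This is the training hypothesis of [1, Theorem 5.3]. It is equivalent to the budget
$$\|\tau_k\|_S^2\le 2\Delta_k/\mu.\tag{2}$$

**Assumption 2 (Curvature domination).** There is $c>0$ such that $\nabla^2\mathcal L_k(\theta)\preceq cS$ for all $k$ and $\theta$.

This is Assumption 5 of [1], stated globally for convenience. When $S\succ0$, Theorem 3.1 uses it only on a convex set containing the experts and the merges produced. We need no Lipschitz condition on the Hessians.

Section 5 replaces Assumption 2 by the following.

**Assumption 3 (Independent tasks with mean domination).** There are matrices $A_k\succeq0$ with $\nabla^2\mathcal L_k(\theta)\preceq A_k$ for all $\theta$. The triples $(\mathcal L_k,A_k,\tau_k)$ are independent and identically distributed, $\mathbb E\mathcal L_k(\theta_0)<\infty$, and $\mathbb EA_k\preceq\bar cS$ for some $\bar c>0$.

For i.i.d. tasks satisfying Assumption 2 one may take $A_k=cS$, so $\bar c\le c$. The gap is large when different tasks are stiff in different directions.

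**Definition 2.1.** A collection is *$(M,\varepsilon)$-composable* if there are $M$ merges $\theta^{(1)},\dots,\theta^{(M)}$, with real weights, such that $\min_i\mathcal E_k(\theta^{(i)})\le\varepsilon$ for every $k$.

With $M=1$ and nonnegative weights this is the $\varepsilon$-composability of [1].

## 3 A Ceiling on the Full Excess Loss

Let $\gamma$ be the largest number in $[0,1]$ such that
$$\Big\|\sum_j\lambda_j\tau_j\Big\|_S^2\ge\gamma\sum_j\lambda_j^2\|\tau_j\|_S^2\qquad\text{for all }\lambda\ge0 .$$
If no pair conflicts, meaning that $\tau_i^\top S\tau_j\ge0$ for all $i,j$, then $\gamma=1$. Define
$$D_1=\frac1\gamma\sum_j\Delta_j,\qquad D_2=\Big(\sum_j\sqrt{\Delta_j}\Big)^2,\qquad D_3=2\sum_j\Delta_j,\qquad D_M=\frac{\sum_j\Delta_j}{\lfloor M/4\rfloor}\quad(M\ge4).$$

**Theorem 3.1 (Full merge-time ceiling).** *Let Assumptions 1 and 2 hold.*

*(a) Let $M\ge2$, or let $M=1$ and $\gamma>0$. The tasks can be partitioned into at most $M$ groups, each with a merge $\theta_G=\theta_0+\sum_{j\in G}\lambda_j\tau_j$ with $\lambda_j\ge0$, so that for every group $G$ and every $k\in G$,*
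$$\Omega_k(\theta_G)\le\frac{2c}\mu D_M,\qquad
\mathcal E_k(\theta_G)\le\frac c\mu D_M+\nabla J_k(\theta_k)^\top(\theta_G-\theta_k).$$
*In particular, stationary experts have excess loss at most $cD_M/\mu$. If $M=4$, or if $M=1$ and $\gamma=1$, then $D_M$ can be replaced by $\sum_{j\ne k}\Delta_j$.*

*(b) For every $M\ge2$ the collection is $(M,\,6cD_M/\mu)$-composable, whether or not the experts are stationary.*

The proof is in Appendix A.3. The first-order term of task $k$ is nonpositive on a half-space, so we need a few points of small norm that together meet all $K$ half-spaces. Ball's theorem supplies a planar ellipse of size $O(\sqrt{K\Delta/\mu})$ that meets every one of them. The vertices of a circumscribed triangle are the required points.

**Remark 3.2 (Comparison with the earlier ceiling).** Splitting the tasks into three groups and applying (1) improves only its constants. In Theorem 3.1, four groups already give every task the bound it would have if the task vectors were mutually $S$-orthogonal and summed with unit weights. Training is unchanged and never sees a sibling task.

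**Remark 3.3 (Keeping one model).** The largest of the three groups is a single nonnegative merge that serves at least $K/3$ tasks with the linear ceiling. For stationary experts, one model can make all $K$ first-order terms nonpositive only if $\gamma>0$. Indeed, if $\gamma=0$, some nonnegative combination satisfies $\sum_k\lambda_kS\tau_k=0$ and $\sum_k\lambda_k\|\tau_k\|_S^2>0$. The $\lambda$-weighted sum of the first-order terms is then positive at every point.

The groups can be found from the Gram matrix $(\tau_i^\top S\tau_j)$, without data and without knowing $c$ or $\mu$. We describe the procedure in coordinates where $S=I$ (Appendix A.1), assuming that some task vector is nonzero.

**Algorithm 1 (Three-group merging, with accuracy $\eta\in(0,1)$).**

1. Put $v_k=\tau_k/\|\tau_k\|$ and $t_k^2=\|\tau_k\|^2+\frac\eta K\sum_j\|\tau_j\|^2$. If $\tau_k=0$, let $v_k$ be any unit vector in the span of the task vectors.
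2. Draw $z$ uniformly from the sphere $\|z\|^2=\sum_kt_k^2$ in the complex span of the $v_k$.
3. While some $k$ has $|v_k^\top z|<(1-\eta)t_k$, put $a=v_k^\top z/t_k$, draw $U$ uniformly from the unit circle, and replace $z$ by
$$z'=z+t_k\Big(\frac{U+a}{1+\bar aU}-a\Big)v_k,\tag{3}$$
rescaled to the sphere.
4. From $z/(1-\eta)$ form the three points in the proof of Lemma A.3. Assign task $k$ to a point $x$ that maximizes $v_k^\top x$.
5. For each group $G$, return $\theta_0+x_G$, where $x_G$ minimizes $\|x\|$ subject to $\tau_k^\top x\ge\|\tau_k\|^2$ for all $k\in G$.

**Proposition 3.4.** *The expected number of passes through step 3 is at most $K(1+\log K)/\eta^3$. Given the Gram matrix, each pass costs $O(K)$ arithmetic operations. The output satisfies Theorem 3.1(a) for $M=3$, with $D_3$ multiplied by $(1+\eta)/(1-\eta)^2$.*

## 4 Characterization of the Merging Capacity

The next bound allows arbitrary parameter vectors. It therefore covers every merging operator, and joint training too.

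**Proposition 4.1 (Lower bounds).** *Fix $c,\mu>0$ and one of the cases below. There are $K$ convex quadratic tasks satisfying Assumptions 1 and 2, with stationary experts and equal descents $\Delta>0$, such that any $M$ parameter vectors satisfy*
$$\max_k\min_i\mathcal E_k(\theta^{(i)})\ge(1-\beta)\Delta .$$

*(i) $M=1$, $K\ge2$, and $\beta=0$.*

*(ii) $M=2$, $K\ge3$, and $\beta=\dfrac{\pi^2(1+\mu/c)}{4(K-1)^2}$.*

*(iii) $M$ and $K$ are arbitrary, and $\beta=\dfrac MK(1+\mu/c)$.*

Define the *capacity* $K_M$ as the largest $K$ such that every collection of at most $K$ tasks satisfying Assumptions 1 and 2, in any dimension, is $(M,\frac12\max_j\Delta_j)$-composable. With equal descents, this asks that every task keep half of what fine-tuning gained.

**Theorem 4.2 (Capacity).** *For all $c,\mu>0$,*
$$K_1=1,\qquad K_2\asymp\sqrt{1+\mu/c},\qquad K_M\asymp M(1+\mu/c)\quad(M\ge3).$$

The proofs are in Appendix A.5. Case (i) shows that, for one model and arbitrary tasks, no ceiling of the form $f(K)c\Delta/\mu$ exists. Case (ii) shows that with two models $f(K)$ must be of order at least $K^2$. Thus three is the least number of models for which a linear ceiling holds, and case (iii) shows that $f(K)$ cannot have smaller order than $K/M$.

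## 5 Merge-Aware Training for Independent Tasks

The obstruction to a single model is a worst-case one. For independently drawn tasks it suffices, in expectation, to use the plain sum $\theta_+=\theta_0+\sum_j\tau_j$.

**Theorem 5.1 (One merge with unit weights).** *Let Assumptions 1 and 3 hold, let $K\ge2$, and suppose that $\alpha=\bar c(K-1)/\mu\le1$. Put $r=\mathbb E\nabla J_k(\theta_k)$. Then*
$$\mathbb E\,\mathcal E_k(\theta_+)\le\frac{\bar c(K-1)}2\,\mathbb E\|\tau_k\|_S^2+\frac{K-1}{2\mu}\|r\|_{S^\dagger}^2 .$$
*If $r=0$, as it is for stationary experts, then*
$$\mathbb E\,\mathcal E_k(\theta_+)\le\alpha\,\mathbb E\Delta_k,\qquad
\mathbb E\,\mathcal L_k(\theta_+)\le\mathbb E\,J_k(\theta_k),\tag{4}$$
*and $\mathbb E\max\{\mathcal E_k(\theta_+),0\}\le3\sqrt\alpha\;\mathbb E\mathcal L_k(\theta_0)$.*

The task vectors need not have mean zero. Their mean contributes a term of order $K^2$ to the curvature part, but it also makes the expected first-order term negative. When $\alpha\le1$ the second effect outweighs the first. The last inequality controls the harmed tasks without credit for those that benefit.

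By (4), the single-task training objective bounds the loss after merging. We next show that this bound cannot be improved by changing the training rule.

A *sibling-blind rule* produces square-integrable updates $u_k=u_k(\mathcal L_k,\omega)$ and deploys $\theta_0+\sum_ku_k$. The seed $\omega$ is independent of the tasks and may be shared. The rule may depend on $K$ and on the task distribution. This class includes arbitrary penalties, early stopping, merging weights fixed in advance, and random dropping with rescaling [6].

**Theorem 5.2 (The optimal sibling-blind rule).** *Let $K\ge2$ and $\mathcal L_k(\theta_0+x)=\frac12\|x-x_k\|_{H_k}^2$, where $H_k\succeq0$ and the pairs $(H_k,x_k)$ are i.i.d. Suppose that $\bar H=\mathbb EH_k$ and $\mathbb E\mathcal L_k(\theta_0)$ are finite. Define*
$$\Psi(w)=\mathbb E\min_x\Big[\mathcal L_k(\theta_0+x)+\frac{K-1}2\|x-w\|_{\bar H}^2\Big].$$
*The infimum of $\frac1K\sum_k\mathbb E\mathcal L_k(\theta_0+\sum_ju_j)$ over all sibling-blind rules equals $\inf_w\Psi(w)$.*

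*If $(H_k,x_k)$ and $(H_k,-x_k)$ have the same law, the infimum is attained by minimizing each $J_k$ with $S=\bar H$ and $\mu=K-1$, and summing the task vectors. In that case the second inequality in (4) is an equality.*

The advantage over an isotropic penalty, left open in [1, Remark 5.6], can be unbounded even for diagonal $S$. Write $\theta=(s,p)\in\mathbb R^N\times\mathbb R^N$ and take $\theta_0=0$. Draw each task uniformly from the $2N$ losses
$$\mathcal L_{i,\sigma}(s,p)=\tfrac12\|s+(p_i-\sigma)e_i\|^2,\qquad i\in[N],\quad\sigma\in\{\pm1\}.$$
All tasks share $s$, while $p_i$ is used only by tasks with index $i$. The base loss is $1/2$.

**Proposition 5.3 (Separation from isotropic penalties).** *Let $K\ge2$ such tasks be drawn independently, and let each expert minimize its penalized objective.*

*(a) With $S=\operatorname{diag}(2I,\frac2NI)$ and $\mu=K-1$, the sum $\theta_+$ has expected loss at most $(K-1)/N$.*

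*(b) With $S=I$, every merge has expected average loss at least $\frac{K-1}{2(K+3)}$. This holds even if the positive penalty coefficients and the real merging weights are chosen task by task after all tasks have been seen.*

Isotropic training therefore cannot halve the base loss once $K\ge6$, whereas curvature-guided training does so for every $K\le1+d/8$. In (a) we have $\bar c=1$, while Assumption 2 requires $c\ge d/4$. The proofs for this section are in Appendices A.6–A.8.

## 6 Related Work

The setting, the budget (2) and the domination hypothesis come from [1], which is the closest earlier work. Porrello et al. motivate Fisher penalties by a second-order analysis of model averaging [7], and penalize with curvature estimated on the other tasks [8]. Liu et al. [9] bound the effect of one task vector on another task's outputs under a related spectral comparison, first for linearized models and then with nonlinear corrections. Their interference bound is pairwise, whereas ours concerns the loss of the merge and its dependence on $K$. Li et al. [10] analyze merged models through stability. Ji et al. [11] show by example that first-order cross-task harm alone can defeat a merge.

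Serving many tasks with a few models is an established aim, both in multi-objective optimization [12] and in merging [13]. Colouring a graph of pairwise gradient conflicts [14] gives a number of groups controlled by the maximum degree. We permit conflicts inside a group, which is why three groups always suffice. Keeping tasks apart by random signs goes back at least to parameter superposition [15]. The two models $\theta_0\pm\sum_j\epsilon_j\tau_j$ with random signs $\epsilon_j$ give a linear ceiling in expectation for each fixed task. Proposition 4.1(ii) shows that two models cannot give it for all tasks at once.

Several ingredients are borrowed. The two-point construction is Bang's [3], and the ellipse comes from Ball's theorem [4]. Lemma A.2 is a quantitative, randomized form of the maximum-principle proof given by Ortega-Moreno [5]. The equally spaced directions in Proposition 4.1(ii) are the extremal configuration of the zone theorem [16]. Projection onto half-spaces that protect individual tasks is used in [17], and the bin assignment is Graham's rule [18]. Theorem 5.2 solves a static quadratic team problem in the sense of Radner [19], and its value is a Moreau-envelope objective of the kind used in [20].

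## 7 Conclusion

The ceiling of [1] extends to the entire excess loss, with linear dependence on the number of tasks. Arbitrary collections need three merged models for this. Collections with no conflicting pair need one, as do independent tasks when the loss is measured in expectation.

Some limits remain. With several models, the task identity must be known in order to select one. Theorem 3.1 is informative for $M\ge3$ when $\mu$ is at least of order $cK/M$, a restriction that Theorem 4.2 shows to be unavoidable. The capacity is determined only up to constants. Theorem 5.2 does not cover merging operators that inspect several experts jointly. We report no experiments and do not estimate $c$ or $\bar c$ for trained networks.

## Appendix A. Proofs

### A.1 Coordinates and the descent inequality

Let $u\in\ker S$. Under Assumption 2, the function $s\mapsto\mathcal L_k(\theta+su)$ is concave and bounded below on $\mathbb R$, so it is constant. The same holds under Assumption 3, because $A_k$ vanishes on $\ker S$ almost surely.

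Each loss is therefore a function of $S^{1/2}(\theta-\theta_0)\in\operatorname{range}(S)$. This change of variables preserves merging weights and all the quantities being bounded. In A.3, A.4 and A.6 we accordingly take $S=I$ and $\theta_0=0$.

Put $g_k=\nabla\mathcal L_k(\theta_k)=\nabla J_k(\theta_k)-\mu\tau_k$. Taylor's formula with integral remainder gives
$$\mathcal E_k(\theta_k+y)\le g_k^\top y+\tfrac12\|y\|_{A_k}^2,\tag{5}$$
where $A_k=cI$ under Assumption 2.

### A.2 Piercing half-spaces

In this subsection $v_1,\dots,v_K$ are unit vectors in a real Euclidean space $V$. The numbers $t_k$ are nonnegative, and $T=\sum_kt_k^2$. We use the following case of Ball's complex plank theorem [4].

**Lemma A.1 (Ball).** *There is $z\in V+iV$ with $\|z\|^2\le T$ and $|v_k^\top z|\ge t_k$ for every $k$.*

We include a proof, since the algorithm needs its quantitative step. Define
$$F(z)=\sum_jt_j^2\log|v_j^\top z|-\tfrac12\|z\|^2 .$$

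**Lemma A.2.** *Suppose that all $t_j>0$, that $F(z)>-\infty$, and that $|v_k^\top z|<t_k$. The point $z'$ defined by (3) satisfies*
$$\mathbb EF(z')\ge F(z)+\big(t_k-|v_k^\top z|\big)^2 .$$

*Proof.* The map $u\mapsto(u+a)/(1+\bar au)$ is holomorphic near the closed unit disc, preserves the unit circle, and sends $0$ to $a$. For $j\ne k$, the number $v_j^\top z'$ is thus a holomorphic function of $U$ whose value at $0$ is $v_j^\top z\neq0$. By Jensen's formula,
$$\mathbb E\log|v_j^\top z'|\ge\log|v_j^\top z|.$$
Also $|v_k^\top z'|=t_k$ and $\|z'\|^2=\|z\|^2+t_k^2(1-|a|^2)$. With $s=1-|a|\in(0,1)$, we obtain
$$\mathbb EF(z')-F(z)\ge t_k^2\Big(-\log(1-s)-s+\frac{s^2}2\Big)\ge t_k^2s^2.\qquad\blacksquare$$

*Proof of Lemma A.1.* By compactness we may assume that all $t_k>0$. Along each ray on which it is finite, $F$ is largest where $\|z\|^2=T$. It is upper semicontinuous on that sphere and finite somewhere, so it has a global maximizer there. By Lemma A.2 the maximizer satisfies every required inequality. $\blacksquare$

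**Lemma A.3 (Piercing).** *Put $R_2=\sum_kt_k$, $R_3=\sqrt{2T}$ and $R_4=\sqrt T$. For $M\in\{2,3,4\}$ there are $M$ points of $V$, each of norm at most $R_M$, such that every half-space $\{x:v_k^\top x\ge t_k\}$ contains one of them.*

*Proof.* For $M=2$, choose signs $\epsilon_j$ maximizing the norm of $x=\sum_j\epsilon_jt_jv_j$. Flipping one sign cannot increase the norm, so $\epsilon_kv_k^\top x\ge t_k$ whenever $t_k>0$. The points $\pm x$ meet all the half-spaces, including those with $t_k=0$.

For $M=3,4$, take $z=p+iq$ from Lemma A.1. Multiply $z$ by a unit complex number to make $z^\top z$ real. Then $p\perp q$. Put $a=\|p\|$ and $b=\|q\|$, so that $a^2+b^2\le T$.

On the ellipse $E=\{p\cos\phi+q\sin\phi\}$, the maximum of $v_k^\top x$ is $|v_k^\top z|\ge t_k$. Hence any convex polygon containing $E$ has a vertex in each half-space.

The rectangle with vertices $\pm p\pm q$ contains $E$, and its vertices have norm at most $\sqrt T$. This settles $M=4$.

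For $M=3$, if $ab=0$ then $E$ is a segment and its endpoints suffice. Otherwise use orthonormal coordinates $(X,Y)$ along $p$ and $q$, and put $h=\sqrt{b(2a+b)}$. The three points
$$(a+b,\,0),\qquad(-a,\,h),\qquad(-a,\,-h)$$
have norm $a+b\le\sqrt{2T}$. They are the vertices of the triangle
$$X\ge-a,\qquad hX\pm(2a+b)Y\le h(a+b).$$
The first inequality holds on $E$. The maximum over $E$ of either remaining left-hand side is
$$\sqrt{a^2h^2+b^2(2a+b)^2}=h\sqrt{a^2+h^2}=h(a+b).$$
So the triangle contains $E$. $\blacksquare$

### A.3 Proof of Theorem 3.1

Let $V$ be the span of the task vectors. The case $V=\{0\}$ is trivial. Put $t_k=\|\tau_k\|$ and $T=\sum_kt_k^2$. By (2), $T\le\frac2\mu\sum_j\Delta_j$, and $R_M^2\le2D_M/\mu$ for $M=2,3,4$.

*Step 1: bins for $M\ge4$.* Let $m=\lfloor M/4\rfloor$. Process the tasks in decreasing order of $t_k$, and put each in the one of $m$ bins whose current load $\sum t_j^2$ is smallest. Write $T_B$ for the final load of bin $B$.

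The last task placed in $B$ is its smallest, and the load just before it arrived was at most $T/m$. Therefore
$$T_B-t_k^2\le T/m\le 2D_M/\mu\qquad(k\in B).\tag{6}$$
If $|B|\ge2$, applying (6) to another member of $B$ gives $t_k^2\le T/m$. Hence $T_B\le2T/m$ for such bins.

*Step 2: nonnegative weights.* For $G\subseteq[K]$, let
$$P_G=\{x:\tau_k^\top x\ge t_k^2\text{ for all }k\in G\}.$$
If $P_G$ is nonempty, let $x_G$ be its point of least norm. The Karush–Kuhn–Tucker conditions give
$$x_G=\sum_{j\in G}\lambda_j\tau_j,\qquad\lambda_j\ge0,\qquad\|x_G\|^2=\sum_{j\in G}\lambda_jt_j^2.$$
For $k\in G$, the displacement $d_k=x_G-\tau_k$ satisfies
$$\tau_k^\top d_k\ge0,\qquad\|d_k\|^2\le\|x_G\|^2-t_k^2.\tag{7}$$
Since $g_k=\nabla J_k(\theta_k)-\mu\tau_k$, inequality (5) and Assumption 2 yield
$$\mathcal E_k(x_G)\le\nabla J_k(\theta_k)^\top d_k+\frac c2\|d_k\|^2,\qquad\Omega_k(x_G)\le c\|d_k\|^2 .$$
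To prove (a), it remains to find groups with $\|d_k\|^2\le2D_M/\mu$.

*Step 3: the groups.* Put $v_k=\tau_k/t_k$, taking any unit vector of $V$ if $t_k=0$.

For $M=2,3$, assign each task to a point from Lemma A.3 that lies in its half-space. The point to which a group $G$ is assigned belongs to $P_G$. Thus $\|x_G\|\le R_M$, and (7) gives the required bound.

For $M\ge4$, do the same with four points inside each bin. Then $\|x_G\|^2\le T_B$, and (6) and (7) give the bound.

For $M=1$, the set $P_{[K]}$ is nonempty. Otherwise Farkas' lemma would give $\lambda\ge0$ with $\sum_j\lambda_j\tau_j=0$ and $\sum_j\lambda_jt_j^2>0$, contradicting $\gamma>0$. By Cauchy–Schwarz and the definition of $\gamma$,
$$\|x_{[K]}\|^2=\sum_j\lambda_jt_j^2\le\sqrt T\Big(\sum_j\lambda_j^2t_j^2\Big)^{1/2}\le\sqrt{T/\gamma}\;\|x_{[K]}\|.$$
Hence $\|x_{[K]}\|^2\le T/\gamma\le2D_1/\mu$.

If $M=4$, or if $M=\gamma=1$, we have $\|x_G\|^2\le T$. Then (7) gives $\|d_k\|^2\le\sum_{j\ne k}t_j^2$, which with (2) proves the refinement.

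*Step 4: part (b).* Let $\Pi$ be the orthogonal projection onto $V$. Now put $v_k=-\Pi g_k/\|\Pi g_k\|$, taking any unit vector of $V$ if $\Pi g_k=0$. Every point of $V$ is a merge with real weights. If $x\in V$ and $v_k^\top x\ge t_k$, then
$$g_k^\top(x-\tau_k)=-\|\Pi g_k\|\,v_k^\top(x-\tau_k)\le0,$$
because $v_k^\top\tau_k\le t_k$. So (5) gives $\mathcal E_k(x)\le\frac c2(\|x\|+t_k)^2$.

For $M=2,3$, use the points of Lemma A.3. As $t_k\le R_M$, the excess loss is at most $2cR_M^2\le4cD_M/\mu$.

For $M\ge4$, serve a bin containing one task by that task's expert. In each larger bin use four points from Lemma A.3. By Step 1,
$$\mathcal E_k(x)\le\frac c2(\sqrt2+1)^2\,\frac Tm\le\frac{6c}\mu D_M.\qquad\blacksquare$$

### A.4 Proof of Proposition 3.4

Use the enlarged $t_k$ of Algorithm 1. Then $T=(1+\eta)\sum_j\|\tau_j\|^2$ and $t_k^2\ge\eta T/(2K)$.

Rescaling to the sphere does not decrease $F$. By Lemma A.2, each pass therefore increases $F$ by at least $\eta^2t_k^2\ge\eta^3T/(2K)$ in conditional expectation.

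On the sphere, $F\le F_*:=\frac T2(\log T-1)$. Let $n\le K$ be the dimension of the span. At initialization, $|v_k^\top z|^2/T$ has the $\mathrm{Beta}(1,n-1)$ law, or equals $1$ if $n=1$. Its expected logarithm is $-\sum_{j<n}1/j\ge-1-\log K$. The initial expectation of $F$ is thus at least $F_*-\frac T2(1+\log K)$.

Let $N$ be the number of passes. Summing the expected increments over the first $s$ passes gives
$$\frac{\eta^3T}{2K}\,\mathbb E\min\{N,s\}\le\frac T2(1+\log K).$$
Letting $s\to\infty$ proves the bound on $\mathbb EN$.

A pass updates the numbers $v_j^\top z$, the norm of $z$, and its coefficients in the $v_j$. This takes $O(K)$ operations.

On termination, $z/(1-\eta)$ satisfies $|v_k^\top z|/(1-\eta)\ge\|\tau_k\|$ for every $k$. Its squared norm is $\frac{1+\eta}{(1-\eta)^2}\sum_j\|\tau_j\|^2$. The triangle construction and Steps 2–3 of A.3 now apply with this factor. $\blacksquare$

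### A.5 Proofs of Proposition 4.1 and Theorem 4.2

*Proof of Proposition 4.1.* Take $S=I$, $\theta_0=0$ and $\mathcal L_k(\theta)=\frac c2\|\theta-v_k\|^2$, with unit vectors $v_k$. The minimizer of $J_k$ is $\tau_k=\frac c{c+\mu}v_k$. All descents equal
$$\Delta=\frac{c\nu}2,\qquad\text{where}\quad\nu=1-\Big(\frac\mu{c+\mu}\Big)^2\ge\frac1{1+\mu/c}.$$

Let $G$ be a nonempty set of tasks and let $\bar v$ be the mean of its vectors. For any $\theta$, the mean of $\|\theta-v_k\|^2$ over $G$ is at least $1-\|\bar v\|^2$. Since $\mathcal L_k(\theta_k)=\frac c2(1-\nu)$,
$$\max_{k\in G}\mathcal E_k(\theta)\ge\frac c2\big(\nu-\|\bar v\|^2\big)\ge\big(1-(1+\mu/c)\|\bar v\|^2\big)\Delta.\tag{8}$$
Assign each task to its best model among the $M$ given. We find a set $G$ assigned to a single model and apply (8).

(i) Take $v_2=-v_1$ and $G=\{1,2\}$. Then $\bar v=0$.

(ii) Let $n\ge K-1$ be the largest odd integer not exceeding $K$, and put $\psi=\pi-\pi/n$. Take $v_k=(\cos k\psi,\sin k\psi)$ for $k\le n$, and repeat one task if $K$ is even. Because $n\psi$ is a multiple of $2\pi$, cyclically consecutive vectors meet at angle $\psi$.

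An odd cycle has no proper two-colouring, so some consecutive pair shares a model. For that pair,
$$\|\bar v\|=\cos\frac\psi2=\sin\frac\pi{2n}\le\frac\pi{2(K-1)}.$$

(iii) Take the $v_k$ orthonormal. Some model receives a set $G$ of at least $K/M$ tasks, and $\|\bar v\|^2=1/|G|\le M/K$. $\blacksquare$

*Proof of Theorem 4.2.* Keeping all the experts shows that $K_M\ge M$. Put $\Delta=\max_j\Delta_j$. Then $D_2\le K^2\Delta$, and $D_M\le7K\Delta/M$ for $M\ge3$. Theorem 3.1(b) gives
$$K_2\ge\Big\lfloor\sqrt{\frac{\mu}{12c}}\Big\rfloor,\qquad K_M\ge\Big\lfloor\frac{M\mu}{84c}\Big\rfloor\quad(M\ge3).$$
Conversely, the tolerance $\Delta/2$ fails whenever $\beta<1/2$ in Proposition 4.1. Hence
$$K_1\le1,\qquad K_2\le1+\pi\sqrt{(1+\mu/c)/2},\qquad K_M\le2M(1+\mu/c).$$
Together these bounds give the stated orders. $\blacksquare$

### A.6 Proof of Theorem 5.1

Put $n=K-1$, $\ell_0=\mathbb E\mathcal L_k(\theta_0)$ and $\ell=\mathbb E\mathcal L_k(\theta_k)$, so that $\ell_0=\ell+\mathbb E\Delta_k$.

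*Step 1: integrability.* Apply (5) to all real multiples of $y$ and use $\mathcal L_k\ge0$. The resulting quadratic is nonnegative, so
$$(g_k^\top y)^2\le2\mathcal L_k(\theta_k)\,\|y\|_{A_k}^2.\tag{9}$$
By Cauchy–Schwarz, $\mathbb E\|g_k\|\le(2\ell\,\mathbb E\operatorname{tr}A_k)^{1/2}<\infty$. By (2), $\mathbb E\|\tau_k\|^2<\infty$.

*Step 2: cancellation.* Let $\bar\tau=\mathbb E\tau_k$ and $W=\theta_+-\theta_k=\sum_{j\ne k}\tau_j$. The vector $W$ is independent of task $k$. Therefore
$$\mathbb E\,g_k^\top W=n(r-\mu\bar\tau)^\top\bar\tau,\qquad
Q:=\mathbb E\|W\|_{A_k}^2\le\bar c\big(n\,\mathbb E\|\tau_k\|^2+n(n-1)\|\bar\tau\|^2\big).$$
Substituting into (5),
$$\mathbb E\,\mathcal E_k(\theta_+)\le\frac{\bar cn}2\mathbb E\|\tau_k\|^2+n\,r^\top\bar\tau-n\Big(\mu-\frac{\bar c(n-1)}2\Big)\|\bar\tau\|^2 .$$
Since $\bar cn\le\mu$, the last bracket is at least $\mu/2$. Moreover $r^\top\bar\tau-\frac\mu2\|\bar\tau\|^2\le\|r\|^2/(2\mu)$. This proves the first claim.

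When $r=0$, the bound equals $\alpha\cdot\frac\mu2\mathbb E\|\tau_k\|^2$. The first inequality in (4) follows from (2), and the second from $\alpha\le1$ and the definition of $J_k$.

*Step 3: the positive part.* Let $r=0$. By (9) and Cauchy–Schwarz,
$$\mu\|\bar\tau\|^2=-\mathbb E\,g_k^\top\bar\tau\le\sqrt{2\ell\bar c}\,\|\bar\tau\|.$$
So $\|\bar\tau\|^2\le2\ell\bar c/\mu^2$, and
$$Q\le2\alpha\,\mathbb E\Delta_k+2\alpha^2\ell\le2\alpha\ell_0.$$
Using (5) and (9) once more,
$$\mathbb E\max\{\mathcal E_k(\theta_+),0\}\le\sqrt{2\ell Q}+Q/2\le(2\sqrt\alpha+\alpha)\ell_0\le3\sqrt\alpha\,\ell_0.\qquad\blacksquare$$

### A.7 Proof of Theorem 5.2

*Lower bound.* Condition on $\omega$, which makes the updates independent. Put $\xi_k=u_k-\mathbb Eu_k$ and $w=\sum_k\mathbb Eu_k$. The sum $\sum_{j\ne k}\xi_j$ is centred and independent of $(\mathcal L_k,\xi_k)$. Expanding the quadratic gives
$$\mathbb E\mathcal L_k\Big(\theta_0+\sum_ju_j\Big)=\mathbb E\mathcal L_k(\theta_0+w+\xi_k)+\frac12\sum_{j\ne k}\mathbb E\|\xi_j\|_{\bar H}^2 .$$
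In the sum over $k$, each $\mathbb E\|\xi_j\|_{\bar H}^2$ occurs $K-1$ times. The average loss is therefore
$$\frac1K\sum_k\mathbb E\Big[\mathcal L_k(\theta_0+w+\xi_k)+\frac{K-1}2\|\xi_k\|_{\bar H}^2\Big]\ge\Psi(w).$$
Averaging over $\omega$ gives the lower bound $\inf_w\Psi(w)$.

*Upper bound.* Fix $w$. Let $\tau_k\in\operatorname{range}(\bar H)$ minimize $\mathcal L_k(\theta_0+w+\tau)+\frac{K-1}2\|\tau\|_{\bar H}^2$. This restriction loses nothing, because $H_k$ vanishes on $\ker\bar H$ almost surely. By (2), $\tau_k$ is square-integrable.

The rule $u_k=w/K+\tau_k$ is sibling-blind. Apply Theorem 5.1 with base $\theta_0+w$, $A_k=H_k$, $S=\bar H$, $\bar c=1$ and $\mu=K-1$. By (4), the expected loss is at most $\Psi(w)$.

*Symmetric distributions.* The function $\Psi$ is convex, being the expectation of a partial minimum of a jointly convex function. Under the symmetry hypothesis it is also even, so $w=0$ minimizes it. The two bounds then coincide at $\Psi(0)=\mathbb EJ_k(\theta_k)$. $\blacksquare$

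### A.8 Proof of Proposition 5.3

(a) The Hessian of $\mathcal L_{i,\sigma}$ has quadratic form $\|s+p_ie_i\|^2\le2\|s\|^2+2p_i^2$. Averaging over $i$ shows that Assumption 3 holds with $\bar c=1$. At $(s,p)=(0,\sigma e_i)$ the task loss is zero and the penalty is $(K-1)/N$. Hence $J_k(\theta_k)\le(K-1)/N$, and (4) proves the claim.

(b) Let task $k$ have index $i_k$ and sign $\sigma_k$. With isotropic coefficient $\mu_k>0$, its expert is
$$\frac{\sigma_k}{2+\mu_k}(e_{i_k},e_{i_k}).$$
Every merge therefore lies in the subspace $s=p$. On that subspace,
$$2\mathcal L_k=1+\|s\|^2+3s_{i_k}^2-4\sigma_ks_{i_k}.$$
Let $n_i$ be the number of tasks with index $i$, and let $b_i$ be the sum of their signs. Minimizing over each coordinate separately,
$$\frac2K\sum_k\mathcal L_k=1+\sum_i\Big[\Big(1+\frac{3n_i}K\Big)s_i^2-\frac{4b_i}Ks_i\Big]\ge1-\sum_i\frac{4b_i^2}{K(K+3n_i)} .$$
If $b_i\ne0$ then $n_i\ge1$. Also $\mathbb E\sum_ib_i^2=K$. The right-hand side thus has expectation at least $1-\frac4{K+3}=\frac{K-1}{K+3}$. The displayed inequality holds at every point of the subspace, so it holds however the coefficients and weights are chosen. $\blacksquare$
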